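# On the Capacity of Lipschitz-Constrained Networks near an Orthogonal Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-based capacity measures rest on two constraints per layer: one on the Lipschitz constant and one on the (2,1) group norm distance to initialization. Existing analyses use the first to propagate errors, but cover a layer using only the second. We ask what this discards when the initialization lies on the boundary of the Lipschitz ball, as in the excess capacity protocol of Graf et al. For a Gaussian initialization, the usual single-layer rate is attained. For a random orthogonal one, the covering numbers of a convolution obey a new, quartic law. The Rademacher complexity of a wide residual network with $c$ channels on $n$ samples then decays as $(nc)^{-1/4}$ instead of $n^{-1/2}$, so *at fixed constraints it vanishes as the width grows*. For sufficiently wide networks, we prove lower bounds that match up to logarithms in sample size, width, depth, distance, and the slack of the Lipschitz constraint.

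## 1 Introduction

The spectrally-normalized bound of Bartlett et al. [2] controls a network through each layer's Lipschitz constant and its distance to a reference weight. Graf et al. [1] extend it to convolutional residual networks and use it to measure *excess capacity*. They train each kernel inside

$$\mathcal C=\{K:\operatorname{Lip}(\phi_K)\le s\}\cap\{K:\|K-K^0\|_{2,1}\le b\}$$

and lower $s$ and $b$ until the test error suffers. To keep $\mathcal C$ nonempty, they rescale the initialization to $\operatorname{Lip}(\phi_{K^0})=s$. The second ball is thus centered on the boundary of the first. Their covering argument, however, replaces $\mathcal C$ by the whole second ball.

This suggests two questions. (**Q1**) Does the intersection have substantially smaller covering numbers than the group norm ball? (**Q2**) Can two classes with the same architecture and constraints, and therefore the same measured capacity, have very different Rademacher complexities? We answer both affirmatively.

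Our **contributions** are the following.

1. We prove a covering number bound for the intersection at an orthogonal or nearly orthogonal initialization (Section 3.2) and extend it to residual networks (Sections 3.3 and 3.4). Consider $L$ equal, sufficiently wide layers initialized on the boundary, with $\beta=b/s$ and normalized margin $\bar\gamma$. Up to logarithms, the Rademacher bound of [1, 2] improves as
$$\frac{L^{3/2}\beta}{\bar\gamma\,\sqrt n}\quad\longrightarrow\quad\frac{L^{3/4}\beta}{\bar\gamma\,(nc)^{1/4}}.$$
For one hidden layer with an element-wise activation, we gain a factor $c^{1/4}$ at every sample size.

2. We show that the new rate is optimal, and that a single Gaussian-initialized layer retains the rate $\beta/(\bar\gamma\sqrt n)$ (Section 4). Hence no bound that ignores the choice of reference weights can achieve our rate.

## 2 Related Work

Covering arguments [1, 2, 3] and parameter counting [4] allow nonzero reference weights, whereas the layer-peeling bounds of [5] constrain the weights themselves. At fixed norms, none of these bounds decreases with the width. Shamir [6] recently combined Frobenius and operator norm constraints into a size-independent bound, which is also quartic in the accuracy. It applies to zero reference weights and uses a different method, the sampling of hidden units.

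Magen and Shamir [7] show that a specially chosen reference weight can *increase* the sample complexity of a Frobenius ball. We show that a standard initialization *decreases* that of $\mathcal C$. Our lower bounds borrow a device from [7, 8]: separate all relevant hidden representations, then interpolate the labels by a Lipschitz map.

Orthogonal initialization [9] and its convolutional version [10] have been studied mainly for their effect on optimization [11]. Orthogonal weights are also central to Lipschitz networks [12]. In the infinite-width limit, orthogonal and Gaussian initializations have the same neural tangent kernel [13], so the distinction found here is not visible in that kernel.

## 3 Rademacher Complexity Analysis

We first cover a single layer, then a residual network, and finally derive Rademacher bounds. Complete proofs are in Appendix A. Throughout, $C$, $\lesssim$ and $\asymp$ involve universal constants only.

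### 3.1 Preliminaries

**Layers.** An image is an element of $\mathbb R^{c\times\Omega}$, where $\Omega=\mathbb Z_h\times\mathbb Z_w$. A kernel $K=(K_a)_{a\in\mathcal A}$ consists of $c\times c$ matrices indexed by a window $0\in\mathcal A\subset\Omega$ of $k$ offsets. It has $W=kc^2$ parameters. As in [1],

$$(\phi_Kx)(p)=\sum_{a\in\mathcal A}K_a\,x(p+a),\qquad \|K\|_{2,1}=\sum_{a,o}\|K_{a,o\cdot}\|_2 .$$

Thus layers have stride one and circular padding. Fully-connected layers are the case $|\Omega|=1$.

We call $K^0$ **orthogonal with slack** $\delta\in[0,1]$ if $\operatorname{Lip}(\phi_{K^0})\le s$ and $\operatorname{Lip}(\phi_{K^0}-sQ)\le\delta s$ for an orthogonal matrix $Q$ acting on each pixel. The basic example is $\phi_{K^0}=(1-\delta)sQ$. Rescaling this example as in [1] gives $\delta=0$. We write $\beta=b/s>0$.

**Flat batches.** We regard a batch $Y$ of images as a matrix with one row $Y_j$ per channel and Frobenius norm $\|Y\|$. Put $|Y|_\infty=\max_j\|Y_j\|$ and $|Y|_1=\sum_j\|Y_j\|$. The batch is **$\nu$-flat of size $r$** if

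$$\|Y\|\le r\quad\text{and}\quad|Y|_\infty\le\nu r .$$

For any fixed $X$ and Haar-distributed $Q$, the batch $QX$ is $O(\sqrt{\log(c)/c})$-flat of size $\|X\|$ with high probability (Appendix A.3).

**Loss.** Let $S$ be a labeled sample of size $n$ with inputs $X$. The margin of $f$ at $(x,y)$ is $f(x)_y-\max_{i\ne y}f(x)_i$. The ramp loss is $1$ for margins at most $0$, is $0$ for margins at least $\gamma$, and is linear in between. For a network class $\mathcal F$, let $\mathcal F_\gamma$ be its loss class. We study

$$\hat{\mathfrak R}_S(\mathcal F_\gamma)=\mathbb E_\varepsilon\sup_{h\in\mathcal F_\gamma}\frac1n\sum_i\varepsilon_i\,h(x_i,y_i),$$

where the $\varepsilon_i$ are independent uniform signs.

### 3.2 Covering the intersection

**Theorem 3.1.** *Let $K^0$ be orthogonal with slack $\delta$, and let $QX$ be $\nu$-flat of size $r$. Define*

$$\eta=\delta+\beta\nu,\qquad \psi(t)=\min\Big\{8\eta,\ \frac{12k\beta\eta}{\sqrt t},\ \frac{2\beta^2}{t}\Big\}.\tag{1}$$

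*For every real $t>0$ there is a set $\mathcal C'\subset\mathcal C$ of at most $(2W)^t$ kernels such that each $K\in\mathcal C$ has a $K'\in\mathcal C'$ with*

$$\|\phi_KX-\phi_{K'}X\|\le sr\sqrt{\psi(t)}.$$

In particular, the logarithm of the covering number at radius $\epsilon sr$ is at most $144\,k^2\beta^2\eta^2\epsilon^{-4}\log(2W)$.

**Proof sketch.** Take $s=1$ and $Q=I$. The group norm constraint implies that the *adjoint* of a layer nearly fixes every flat input. A contraction and its adjoint have the same fixed vectors [14]. A quantitative form of this fact, obtained from the resolvent as in the Yosida approximation, splits $K-K^0$ into two parts. One has little effect on $X$, and the other is much cheaper to sparsify than $K-K^0$ itself.

**Relation to prior work.** The third term in (1) is the bound of [1, 2]. The first two terms use the Lipschitz constraint. For fixed $k$, they improve on the third once $\epsilon$ exceeds a constant multiple of $\eta$.

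The same mechanism links norm constraints to pruning. Graf et al. note that pruned models may leave $\mathcal C$. At an orthogonal initialization, the update can be pruned inside $\mathcal C$, without looking at any data.

**Proposition 3.2.** *Let $\delta=0$, $K\in\mathcal C$, $1\le m\le c$ and $\tau=\beta/\sqrt m$. There is a $K'\in\mathcal C$ such that all matrices $(K'_a-K_a^0)Q^\top$ are supported on one $m\times m$ block and*

$$\operatorname{Lip}(\phi_K-\phi_{K'})\le s(\tau+\sqrt{2\tau}).$$

The distance constraint alone allows no such approximation with $m$ independent of $c$, as an update with a single constant row shows.

### 3.3 Covering residual networks

We use the networks of [1],

$$f=\sigma_M\circ f_M\circ\dots\circ\sigma_1\circ f_1,\qquad f_i=g_i+\sigma_{iL_i}\circ h_{iL_i}\circ\dots\circ\sigma_{i1}\circ h_{i1}.$$

The maps $g_i,\sigma_i,\sigma_{ij}$ are fixed, Lipschitz, and vanish at zero. They may change the width and resolution. The Lipschitz constants of $\sigma_i$ and $\sigma_{ij}$ are at most $\rho_i$ and $\rho_{ij}$. We call $\sigma_M$ the *head*. Each trainable layer $h_{ij}$ ranges over its own set $\mathcal C$.

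Number the trainable layers $v=1,\dots,L$ in order of evaluation. For a layer $v$ in block $i$, put

$$s_i=\operatorname{Lip}(g_i)+\prod_j\rho_{ij}s_{ij},\qquad p_v=\frac{\prod_j\rho_{ij}s_{ij}}{s_i},\qquad \Lambda=\prod_i\rho_is_i,\qquad\bar\gamma=\frac{\gamma\sqrt n}{\Lambda\|X\|}.$$

In this notation, the layer capacities $\tilde C_{ij}$ of [1] equal $4p_v\beta_v/\bar\gamma$.

We assume that $K_v^0$ is orthogonal with slack $\delta_v$, where $\sum_v\delta_v\le1$. The pairs $(Q_v,K_v^0)$ are independent, and each $Q_v$ is Haar distributed. The sample and all fixed maps except the head are chosen before the initialization.

Let $c$ be the smallest width and $W$ the largest parameter count of a trainable layer. For $\zeta\in(0,1)$, set

$$\beta_*=\max\{1,\beta_1,\dots,\beta_L\},\qquad \ell=\log\frac{2nWL}{\zeta},\qquad \nu=21\sqrt{\frac\ell c},\qquad \Xi=\frac{L^2\beta_*\ell^{3/2}}{\sqrt c}.$$

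Define $\eta_v$ and $\psi_v$ by (1) with this $\nu$.

**Theorem 3.3.** *With probability at least $1-\zeta$, the following holds for all heads and all $t_1,\dots,t_L>0$. The set $\{f(X):f\in\mathcal F\}$ has a cover by at most $(2W)^{\sum_vt_v}$ of its elements, of radius*

$$C\Lambda\|X\|\Big(\sqrt{\textstyle\sum_vp_v\psi_v(t_v)}+\Xi\Big).$$

**Proof sketch.** The inputs to a hidden layer depend on all earlier weights, so they must be flat uniformly over the class. Chaining shows that these inputs and their differences are nearly flat. A flat error from earlier layers is almost orthogonal to the rounding error of the current layer, which has bounded $|\cdot|_1$ norm. Squared errors therefore add.

### 3.4 Rademacher complexity bounds

**Theorem 3.4.** *On the event of Theorem 3.3, for all heads, all $\gamma>0$ and all $t_v>0$ with $\sum_vt_v=n$,*

$$\hat{\mathfrak R}_S(\mathcal F_\gamma)\le\frac{C\ell^{3/2}}{\bar\gamma}\left(\sqrt{\textstyle\sum_vp_v\psi_v(t_v)}+\frac{L^2\beta_*}{\sqrt c}\right).\tag{2}$$

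*In particular, if all $\delta_v=0$, then*

$$\hat{\mathfrak R}_S(\mathcal F_\gamma)\le\frac{C\ell^{7/4}}{\bar\gamma}\left(\frac{\big(\sum_v(p_vk_v\beta_v^2)^{2/3}\big)^{3/4}}{(nc)^{1/4}}+\frac{L^2\beta_*}{\sqrt c}\right).\tag{3}$$

**Interpretation.** For layers of equal width and fixed constraints, (3) tends to zero as $c\to\infty$, while both capacity measures of [1] increase. The first term of (1) gives a stronger statement. At zero slack and fixed depth, no network in the class can differ from its initialization by a constant fraction of $\Lambda\|X\|$ unless $\beta_*$ is at least of order $\sqrt c$, up to logarithms.

For general heads, the gain in width begins when $c$ exceeds $n$. For one hidden layer with an element-wise activation, it is present at every sample size.

**Proposition 3.5.** *Consider a fully-connected layer as in Theorem 3.1, with $r=\|X\|$. Let $\sigma$ be element-wise and 1-Lipschitz, and fix $u$ with $\|u\|\le1$. The class $\mathcal H=\{x\mapsto\langle u,\sigma(Kx)\rangle:K\in\mathcal C\}$ satisfies*

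$$\hat{\mathfrak R}_S(\mathcal H)\le\frac{16\,s\|X\|}{n}\sqrt{\beta\eta\log(2c^3)}.$$

*If $\delta=0$, $\beta\le1$ and $\nu\le\frac12$, then $\hat{\mathfrak R}_S(\mathcal H)\gtrsim b\,c^{-1/4}\|X\|/n$ when $\sigma$ is the identity and $u$ is a coordinate vector.*

For Haar $Q$ and $\delta=0$, the upper bound is $b\,c^{-1/4}\|X\|/n$ up to logarithms. The bounds of [1, 2] give $b\|X\|/n$.

## 4 Lower Bounds

Let $e_0,\dots,e_n\in\mathbb R^c$ be orthonormal. The sample $S$ consists of the points $x_j=e_0+e_j$, $1\le j\le n$, all labeled with the first of two classes. Layers are fully-connected with $s=1$. The orthogonal construction carries over to any kernel size by using only the central offset and one nonzero pixel.

Put

$$\eta_0=\delta+\frac\beta{\sqrt c},\qquad \Psi=L\min\Big\{\eta_0,\ \beta\eta_0\sqrt{\frac Ln},\ \frac{\beta^2L}{n}\Big\}.$$

**Theorem 4.1.** *Consider $L$ layers with identity activations, no shortcuts, distance constraint $\beta$, and initializations $(1-\delta)Q_v$ for arbitrary orthogonal $Q_v$. Suppose $n\ge L$, $L\eta_0\le\frac14$ and $c\ge CL^2n$. Then there is a 1-Lipschitz head for which*

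$$\hat{\mathfrak R}_S(\mathcal F_\gamma)\gtrsim\min\{1,\sqrt\Psi/\gamma\}.$$

**Corollary 4.2.** *In this architecture, let the $Q_v$ be independent and Haar distributed. Suppose $\beta\ge1$, $n\ge L$, $L\delta\le\frac18$ and $c\ge CL^5\max\{n,L\beta^2\}$. With probability at least $1-\zeta$,*

$$\min\{1,\sqrt\Psi/\gamma\}\ \lesssim\ \sup_{\text{1-Lipschitz heads}}\hat{\mathfrak R}_S(\mathcal F_\gamma)\ \lesssim\ \ell^{7/4}\min\{1,\sqrt\Psi/\gamma\}.$$

All three terms of (1) are therefore necessary. For $\delta=0$ and $n\ge L\beta^2$, the corollary gives $\sqrt\Psi=L^{3/4}\beta/(nc)^{1/4}$.

The next result shows that orthogonality matters.

**Proposition 4.3.** *Consider one layer with $K^0=G/\|G\|_{\rm op}$, where $G$ is a $c\times c$ standard Gaussian matrix. Let $c\to\infty$ with $n=o(c)$. With probability tending to one, there is a 1-Lipschitz head for which*

$$\hat{\mathfrak R}_S(\mathcal F_\gamma)\gtrsim\min\Big\{1,\ \frac1\gamma,\ \frac{\beta}{\gamma\sqrt n}\Big\}.$$

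This answers (**Q2**). Take one layer and $\beta=\gamma=1$. The Gaussian and orthogonal classes have identical capacity measures in [1]. Their worst-case Rademacher complexities nevertheless differ by a factor $(c/n)^{1/4}$, up to logarithms.

## 5 Discussion

The Lipschitz constraint can remove most of the capacity of the group norm ball. Near an orthogonal initialization, what remains is governed by $\delta+\beta/\sqrt c$. Norm-based measurements of excess capacity should therefore be read together with the initialization scheme and its slack.

Our results have limits. The trainable layers are square, and the deep bound is proved sharp only for large width. The heads in Section 4 depend on the initialization and are not element-wise, as the framework of [1] permits. Deep ReLU networks with a linear head might have still smaller capacity. Finally, the operating points reported in [1] have $\beta>\sqrt c$, so our bounds do not lower the values measured there.

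## Appendix A: Proofs

### A.1 Contractions near the identity

Replacing $K_a$ by $K_aQ^\top/s$ and $X$ by $QX$ reduces a layer to the case $s=1$, $Q=I$. This uses the fact that right multiplication by $Q^\top$ preserves row norms. For $K\in\mathcal C$, write

$$\Delta=K-K^0,\qquad D=I-\phi_{K^0},\qquad B=I-\phi_K=D-\phi_\Delta .$$

Then $\|D\|_{\rm op}\le\delta$ and $\|\Delta\|_{2,1}\le\beta$. Cauchy–Schwarz and duality give

$$|\phi_\Delta Y|_1\le\beta\|Y\|,\qquad\|\phi_\Delta^*Y\|\le\beta|Y|_\infty.\tag{4}$$

**Lemma A.1.** *For each $\theta\in(0,1]$ there is a linear operator $T$ on images, commuting with shifts, such that every $\nu$-flat batch $Y$ of size $r$ satisfies*

$$\|BY\|\le\sqrt{2\eta}\,r,\qquad \|TY\|\le\theta r,\qquad\|\phi_\Delta(I-T)Y\|\le2\eta r/\theta.$$

*Proof.* By (4), $\|B^*Y\|\le\eta r$. Since $I-B$ is a contraction, $\|BZ\|^2\le2\langle Z,BZ\rangle$ for every $Z$. Taking $Z=Y$ gives the first claim.

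Put $\alpha=\eta/\theta^2$. As $\langle Z,BZ\rangle\ge0$ for all $Z$, the operator $\alpha I+B$ has an inverse of norm at most $1/\alpha$. Define

$$T=B(\alpha I+B)^{-1},\qquad J=I-T=\alpha(\alpha I+B)^{-1}.$$

Then $\|J\|_{\rm op}\le1$ and $BJ=\alpha T$, so $\langle JY,TY\rangle\ge0$. Hence

$$\|TY\|^2\le\langle Y,TY\rangle=\langle B^*Y,(\alpha I+B)^{-1}Y\rangle\le\eta r^2/\alpha=\theta^2r^2 .$$

Finally, $\phi_\Delta J=DJ-\alpha T$ gives $\|\phi_\Delta JY\|\le(\delta+\eta/\theta)r\le2\eta r/\theta$. ∎

### A.2 Proofs of Theorem 3.1 and Proposition 3.2

*Proof of Theorem 3.1.* Assume $r=1$. The set $\{\phi_KX:K\in\mathcal C\}$ is compact and convex. Projecting the centers of a cover onto it does not increase the radius, so we may use arbitrary centers.

*First term.* Lemma A.1, applied to $K$ and to $K^0$, gives $\|\phi_KX-\phi_{K^0}X\|^2\le8\eta$.

*Third term.* For a kernel $G$, put $|G|_X=\sum_{a\in\mathcal A}\sum_{o,j}|G_{a,oj}|\,\|X_j\|$. The set $\{\phi_GX:|G|_X\le R\}$ lies in the convex hull of at most $2W$ batches of norm at most $R$. These are obtained by shifting a nonzero row $X_j$ by $a$, placing it in row $o$, and multiplying by $\pm R/\|X_j\|$.

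By Maurey's lemma [2, Lemma A.6], averages of $m\ge1$ of these batches cover the hull with squared radius $R^2/m$. The origin alone covers it with squared radius $R^2$. Taking $m=\lfloor t\rfloor$, we find that

$$\{\phi_GX:|G|_X\le R\}\text{ has a cover of size at most }(2W)^t\text{ and radius }R\sqrt{2/t}.\tag{5}$$

Since $|\Delta|_X\le\beta$, we obtain the radius $q=\beta\sqrt{2/t}$.

*Second term.* If $q<2\eta$, then $q^2\le2\eta q\le12k\beta\eta/\sqrt t$ and we are done. Otherwise, apply Lemma A.1 with $\theta^2=2\eta/q$. The operators $\phi_\Delta T$ and $\phi_\Delta(I-T)$ commute with shifts. They are therefore convolutions, with kernels $(G_a)_{a\in\Omega}$ and $(H_a)_{a\in\Omega}$. Let $G$ and $H$ denote the restrictions of these kernels to $\mathcal A$, so that $\Delta=G+H$.

Fix $o$. Define an image by $y_j(a)=\operatorname{sign}(G_{a,oj})\|X_j\|$ for $a\in\mathcal A$, and by zero elsewhere. It is $\nu$-flat of size $\sqrt k$, so

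$$\sum_{a\in\mathcal A,\,j}|G_{a,oj}|\,\|X_j\|=(\phi_\Delta Ty)_o(0)\le\theta\sqrt k\sum_a\|\Delta_{a,o\cdot}\|_2 .$$

Summing over $o$ yields $|G|_X\le\theta\beta\sqrt k$.

Next, form a batch $\tilde X$ with one image per column of $X$. Each image carries that column at pixel $0$ and vanishes elsewhere. This batch has the same row norms as $X$, so

$$\|\phi_HX\|^2\le k\sum_{a\in\Omega}\|H_aX\|^2=k\,\|\phi_\Delta(I-T)\tilde X\|^2\le k(2\eta/\theta)^2 .$$

Now apply (5) with $R=\theta\beta\sqrt k$. The squared covering radius is at most

$$k(\theta q+2\eta/\theta)^2=8k\eta q\le12k\beta\eta/\sqrt t.\qquad∎$$

*Proof of Proposition 3.2.* Let $\Pi$ project onto the $m$ channels with the largest values of $r_o=\sum_a\|\Delta_{a,o\cdot}\|_2$. Define $\phi_{K'}=\Pi\phi_K\Pi+I-\Pi$. This is a block-diagonal contraction with update $\Pi\Delta\Pi$, so $K'\in\mathcal C$.

The remaining channels have $r_o\le\beta/m$. Their squares sum to at most $\tau^2$, which gives $\|(I-\Pi)\phi_\Delta\|_{\rm op}\le\tau$. If $\Pi y=0$, then

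$$\|\phi_\Delta y\|^2\le-2\langle y,\phi_\Delta y\rangle\le2\tau\|y\|^2.$$

The claim follows from $\phi_K-\phi_{K'}=(I-\Pi)\phi_\Delta+\Pi\phi_\Delta(I-\Pi)$. ∎

### A.3 Uniform flatness

Divide each intermediate signal by $\|X\|$ times the Lipschitz bound of the computation leading to it. All maps then become 1-Lipschitz, and all batches have norm at most one. Each block becomes a convex combination of its shortcut and its branch, with weights $1-p_v$ and $p_v$.

Let $\mathcal Z_v$ be the set of batches that can arrive at layer $v$, together with $0$. It depends only on the earlier initializations. Put $\Gamma=L^{3/2}\beta_*$.

**Lemma A.2.** *Let $\xi=C\Gamma\ell\nu$. With probability at least $1-\zeta$, for all $v$ and all $U\in\mathcal Z_v-\mathcal Z_v$, the batch $Q_vU$ is within distance $\xi$ of a $\nu$-flat batch of size $\|U\|$.*

*Proof.* Fix $v$ and condition on the earlier initializations. Write $Q=Q_v$ and $\nu_0=\sqrt{12\ell/c}$.

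*Step 1: one batch.* We claim that for fixed $U$ and an integer $m\ge1$, with probability at least $1-e^{-2m\ell}$,

$$QU=F+H,\qquad|F|_\infty\le\nu_0\|U\|,\qquad\|H\|\le\nu_0\sqrt m\,\|U\|.\tag{6}$$

If $m$ is at least the width $c_v$, take $F=0$. Otherwise, assume $\|U\|=1$ and fix a set $J$ of $m$ rows. The quantity $\|(QU)_J\|^2$ is a convex combination of terms $\|(Qu)_J\|^2$ with $u$ a unit vector. For a standard Gaussian $g\in\mathbb R^{c_v}$, each $c_v\|(Qu)_J\|^2$ is distributed as the conditional expectation of $\|g_J\|^2$ given $g/\|g\|$. Two applications of Jensen's inequality give

$$\mathbb E\exp\big(c_v\|(QU)_J\|^2/4\big)\le\mathbb E\exp(\|g_J\|^2/4)=2^{m/2}.$$

Hence all sets $J$ satisfy $\|(QU)_J\|^2\le m\nu_0^2$, except with probability at most $(\sqrt2c_v)^me^{-3m\ell}\le e^{-2m\ell}$. Letting $H$ consist of the $m$ largest rows proves (6).

*Step 2: chaining.* The third term of (1) requires no flatness. Apply it layer by layer with parameter $t/L$, and add the errors by the triangle inequality. This covers the possible inputs to layer $v$ by at most $(2W)^t$ points, with radius $\Gamma\sqrt{2/t}$.

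Let $r_i=2^{1-i}$ for $0\le i\le i_*=\lceil\log_2c\rceil$. It follows that $\mathcal Z_v-\mathcal Z_v$ has $r_i$-covers $\mathcal D_i\ni0$ with $\log|\mathcal D_i|\lesssim\Gamma^24^i\ell$. For $i\ge1$, choose integers $m_i$ with

$$i\le m_i\lesssim\Gamma^24^i,\qquad|\mathcal D_i||\mathcal D_{i-1}|\le e^{m_i\ell}.$$

Then (6) holds with $m=m_i$ for all $i$ and all elements of $\mathcal D_i-\mathcal D_{i-1}$, except with probability at most $\sum_{i\ge1}e^{-i\ell}\le\zeta/L$.

Given $U$, set $U_i=0$ if $r_i\ge\|U\|$. Otherwise, choose $U_i\in\mathcal D_i$ within $r_i$ of $U$. The increment $U_i-U_{i-1}$ has norm at most $3r_i$ and vanishes unless $r_i<\|U\|$. Summing the decompositions (6) of the increments yields a batch $F$ with

$$|F|_\infty\le6\nu_0\|U\|\le\nu\|U\|,\qquad \|QU-F\|\le r_{i_*}+\sum_{i=1}^{i_*}3r_i\nu_0\sqrt{m_i}\le\xi .$$

Replace $F$ by the projection of $QU$ onto the convex set $\{F:|F|_\infty\le\nu\|U\|\}$. This set contains $0$, so we also have $\|F\|\le\|U\|$. A union bound over $v$ completes the proof. ∎

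### A.4 Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* If $L\beta_*\nu>1$, then $\Xi\gtrsim1$ and a single point is a cover. We may therefore assume $\sum_v\eta_v\le2$. Work on the event of Lemma A.2, which does not involve the head. Take its constant large enough that $\xi\ge2\sqrt L\beta_*\nu$.

We construct the cover layer by layer. A choice of kernels $\hat K_1,\dots,\hat K_{v-1}$ determines a rotated input $\hat Z\in Q_v\mathcal Z_v$. Fix a $\nu$-flat batch of size one within $\xi$ of $\hat Z$. Apply Theorem 3.1 to it to obtain at most $(2W)^{t_v}$ admissible candidates for $\hat K_v$. This gives the stated cardinality.

Now fix a network with kernels $K_v$, and suppose the earlier $\hat K$'s have been selected. Let $Z$ be the network's rotated input at layer $v$, and put $d=\|Z-\hat Z\|$. By Theorem 3.1 and (4), we can select $\hat K_v$ so that $E=(\phi_{K_v}-\phi_{\hat K_v})\hat Z$ satisfies

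$$\|E\|\le\sqrt{\psi_v(t_v)}+2\xi,\qquad|E|_1\le2\beta_v .$$

By Lemma A.2, $Z-\hat Z=F+H$, where $F$ is $\nu$-flat of size $d$ and $\|H\|\le\xi$. Since $\phi_{K_v}(Z-\hat Z)=F-BF+\phi_{K_v}H$, Lemma A.1 gives

$$\langle\phi_{K_v}(Z-\hat Z),E\rangle\le2\beta_v\nu d+\sqrt{2\eta_v}\,d\,\|E\|+\xi\|E\| .$$

The error after the layer is $d'=\|\phi_{K_v}(Z-\hat Z)+E\|$. Using $4\beta_v\nu d\le d^2/L+\xi^2$, we obtain

$$\begin{aligned}d'^2&\le(1+2\eta_v)d^2+4\beta_v\nu d+3\|E\|^2+\xi^2\\&\le(1+2\eta_v+1/L)\,d^2+6\psi_v(t_v)+26\xi^2 .\end{aligned}$$

Nonlinearities do not increase the error. By convexity, the squared error of a block is at most $1-p_v$ times that of its input plus $p_v$ times that of its branch. By induction, the final squared error is at most

$$\prod_v(1+2\eta_v+1/L)\sum_vp_v\big(6\psi_v(t_v)+26\xi^2\big).$$

The product is at most $e^5$, and $L\xi^2\lesssim\Xi^2$. Undoing the normalization proves the theorem. ∎

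*Proof of Theorem 3.4.* Let $V=\sum_vp_v\psi_v(t_v)$, and let $C_1$ be the constant of Theorem 3.3. Put

$$a=4C_1\sqrt V/\bar\gamma,\qquad u_0=a+4C_1\Xi/\bar\gamma.$$

Write $N(u)$ for the covering number of $\mathcal F_\gamma$ in the root-mean-square norm on $S$.

The loss is $2/\gamma$-Lipschitz in the network output, and $\psi_v(\lambda t)\le\psi_v(t)/\lambda$ for $\lambda\le1$. For $u\ge u_0$, apply Theorem 3.3 to the parameters $t_va^2/u^2$. This gives $\log N(u)\le n\ell a^2/u^2$. In particular, $N(u)=1$ if also $u\ge2a\sqrt{n\ell}$. Dudley's inequality [2, Lemma A.5] yields

$$\hat{\mathfrak R}_S(\mathcal F_\gamma)\le4u_0+\frac{12}{\sqrt n}\int_{u_0}^\infty\sqrt{\log N(u)}\,du\le4u_0+12a\sqrt\ell\,\log(2\sqrt{n\ell}).$$

This implies (2). For (3), use the middle term of (1) with $t_v$ proportional to $(p_vk_v\beta_v^2)^{2/3}$. ∎

### A.5 Lower bounds

We use two elementary facts. By the Gilbert–Varshamov bound, for $N\ge6n$ there are $2^n$ words in $\{\pm1\}^N$ at pairwise Hamming distance at least $N/4$. Also, for unit vectors $u,u'$ and scalars $q,q'\ge q_0\ge0$,

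$$\|qu-q'u'\|^2=(q-q')^2+qq'\|u-u'\|^2\ge q_0^2\|u-u'\|^2.\tag{7}$$

**Lemma A.3.** *Suppose that for each $\varepsilon\in\{\pm1\}^n$, some admissible weights map every $x_j$ to a point $z^{\varepsilon,j}$ before the head. If these $n2^n$ points and the origin are pairwise at distance at least $\omega$, then some 1-Lipschitz head gives $\hat{\mathfrak R}_S(\mathcal F_\gamma)\ge\frac12\min\{1,\omega/\gamma\}$.*

*Proof.* Use the head $z\mapsto(\chi(z),0)$, where

$$\chi(z)=\max_{(\varepsilon,j):\,\varepsilon_j=-1}(\omega-\|z-z^{\varepsilon,j}\|)_+.$$

The loss at $z^{\varepsilon,j}$ is $1$ if $\varepsilon_j=1$, and $(1-\omega/\gamma)_+$ otherwise. Averaging over $\varepsilon$ gives the claim. ∎

**Lemma A.4.** *Let $e,u$ be orthonormal, $\mu=1-\delta$, $0<\lambda,\alpha\le\mu$ and $0\le\theta\le\sqrt{\alpha(\delta+\lambda)}$. Then*

$$A=\mu I-\lambda ee^\top-\alpha uu^\top+\theta ue^\top$$

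*is a contraction. For every orthogonal $O$,*

$$\|O(A-\mu I)\|_{2,1}\le\lambda\sqrt c+(\alpha+\theta)\|Ou\|_1.$$

*Proof.* On the orthogonal complement of $e,u$, we have $A=\mu I$. On their span, $I-A^\top A$ has the positive diagonal entry $1-(\mu-\alpha)^2$ and determinant

$$\big(1-(\mu-\lambda)^2\big)\big(1-(\mu-\alpha)^2\big)-\theta^2\ge(\delta+\lambda)\alpha-\theta^2\ge0.$$

The second claim follows from $\|xy^\top\|_{2,1}=\|x\|_1\|y\|_2$. ∎

*Proof of Theorem 4.1.* Let $m=\lceil6n/L\rceil\le7n/L$ and $\kappa=4\sqrt{n/c}$. Put $O_0=I$ and $O_v=Q_v\cdots Q_1$.

*Step 1: subspaces.* Set $V_0=\operatorname{span}(e_1,\dots,e_n)$. We construct $m$-dimensional subspaces $V_1,\dots,V_L\subset e_0^\perp$ in turn.

Let $P$ project onto $V_0+\dots+V_{v-1}$, which has dimension at most $8n$. Choose the $2m+1$ rows of $O_v$ whose projections under $P$ are shortest. The compression of $P$ to their span has trace at most $(2m+1)8n/c$. It therefore has at least $m+1$ eigenvalues not exceeding $\kappa^2$. Choose $V_v$ orthogonal to $e_0$ inside the span of the corresponding eigenvectors. Every unit vector $u\in V_v$ then satisfies

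$$\|Pu\|\le\kappa,\qquad\|O_vu\|_1\le\sqrt{3m}.$$

Since $L\kappa\le\frac12$, it follows that

$$\Big\|\sum_{v=0}^Lw_v\Big\|^2\ge\frac12\sum_{v=0}^L\|w_v\|^2\qquad\text{for all }w_v\in V_v.\tag{8}$$

*Step 2: weights.* Assign to each $\varepsilon$ a codeword of length $Lm$ and cut it into $L$ pieces. Use the $v$-th piece, divided by $\sqrt m$, as coordinates in a fixed orthonormal basis of $V_v$. This defines unit vectors $u_v^\varepsilon\in V_v$ with

$$\sum_v\|u_v^\varepsilon-u_v^{\varepsilon'}\|^2\ge L\qquad\text{for }\varepsilon\ne\varepsilon'.$$

Let $A_v$ be the matrix of Lemma A.4 with $e=e_0$, $u=u_v^\varepsilon$ and

$$\lambda=\frac{\beta}{2\sqrt c},\qquad\alpha=\min\Big\{\frac12,\frac{\beta}{4\sqrt{3m}}\Big\},\qquad\theta^2=\alpha\min\{\alpha,\delta+\lambda\}.$$

The weights $O_vA_vO_{v-1}^\top$ are admissible, and their product is $O_LA_L\cdots A_1$. Note that $L\theta^2\asymp\Psi$.

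*Step 3: separation.* By induction, $A_v\cdots A_1x_j=(\mu-\lambda)^ve_0+y_v$, where $y_0=e_j$ and

$$y_v=\mu y_{v-1}+q_vu_v^\varepsilon,\qquad q_v=\theta(\mu-\lambda)^{v-1}-\alpha\langle u_v^\varepsilon,y_{v-1}\rangle .$$

The vector $y_{v-1}$ lies in $V_0+\dots+V_{v-1}$ and has norm at most $\sqrt2$. The inner product is thus at most $\sqrt2\kappa$ in absolute value. Moreover, $(\mu-\lambda)^L\ge1-L\eta_0\ge\frac34$. For $c\ge CL^2n$, we also have

$$\theta^2/\alpha^2\ge\min\{1,\lambda/\alpha\}\ge\sqrt{n/(Lc)}\ge32\kappa^2.$$

Together these give $q_v\ge\theta/2$. Up to the rotation $O_L$, the head therefore receives

$$z^{\varepsilon,j}=(\mu-\lambda)^Le_0+\mu^Le_j+\sum_v\mu^{L-v}q_v\,u_v^\varepsilon,\qquad \mu^{L-v}q_v\ge\tfrac38\theta .$$

These points have norm at least $\frac34$. By (8), points with different $j$ are at distance at least $\frac34$. By (7) and (8), points with equal $j$ and different $\varepsilon$ are at distance at least $\omega=\theta\sqrt L/4$. Since $\omega\le\frac18$, Lemma A.3 applies. ∎

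*Proof of Corollary 4.2.* The assumptions imply those of Theorem 4.1, which gives the lower bound. For the upper bound, take $t_v=n/L$ in (2). Then $\sum_v\psi_v(t_v)\lesssim\sqrt\ell\,\Psi$ and $\bar\gamma=\gamma/\sqrt2$. Using $\eta_0\ge\beta/\sqrt c$, the condition on $c$ makes $L^4\beta^2/c$ at most each of the three terms defining $\Psi$. ∎

*Proof of Proposition 4.3.* With probability tending to one, $\|G\|_{\rm op}=(2+o(1))\sqrt c$, and all singular values of $G$ restricted to $\operatorname{span}(e_0,\dots,e_n)$ equal $(1+o(1))\sqrt c$ [16]. On this span we may thus assume $\frac13\|x\|\le\|K^0x\|\le\frac23\|x\|$.

Put $P=I-(K^0)^\top K^0$ and $w=Pe_0$. Then $ww^\top\preceq P^2\preceq P$. By polarization, $\langle w,x_j\rangle\ge\frac59-\frac16>\frac13$.

Let $m=6n$ and $\theta=\min\{\frac1{20},\beta/(2\sqrt m)\}$. For each normalized codeword $u=u^\varepsilon$, supported on the first $m$ coordinates, define

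$$K=K^0+\theta u\big(w-\theta(K^0)^\top u\big)^\top .$$

Its distance to $K^0$ is at most $2\theta\sqrt m\le\beta$. The vectors $Kx$ and $K^0x$ differ only along $u$, and Cauchy–Schwarz gives

$$\langle u,Kx\rangle^2=\big((1-\theta^2)\langle u,K^0x\rangle+\theta\langle w,x\rangle\big)^2\le\langle u,K^0x\rangle^2+\langle w,x\rangle^2 .$$

Hence $\|Kx\|^2\le\|K^0x\|^2+\langle x,Px\rangle=\|x\|^2$, and $K\in\mathcal C$.

Finally, $Kx_j=K^0x_j+qu$ with $\theta/4\le q\le3\theta/2$. The points $K^0x_j$ and the origin are pairwise at distance at least $\sqrt2/3$. Together with (7), this shows that Lemma A.3 applies with $\omega=\theta/4$. ∎

### A.6 Proof of Proposition 3.5

Normalize to $s=\|X\|=1$ and $Q=I$. For a row vector $w$, put $|w|_X=\sum_j|w_j|\|X_j\|$. Let $a_o=|\Delta_{o\cdot}|_X$ and $r_o=\|\Delta_{o\cdot}\|_2$, so that $a_o\le r_o$.

Lemma A.1, applied to the vector with entries $\operatorname{sign}(\Delta_{oj})\|X_j\|$, gives $a_o\le\theta r_o+2\eta/\theta$ for all $\theta\in(0,1]$. If $r_o\ge2\eta$, choose $\theta^2=2\eta/r_o$. Otherwise, use $a_o\le r_o$. In both cases $a_o^2\le8\eta r_o$, so

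$$\sum_oa_o^2\le a_*^2,\qquad a_*=\sqrt{8\beta\eta}.$$

For each $o$ and each level $a\in\{a_*/c,2a_*/c,\dots,a_*\}$, define

$$Z_{o,a}=\frac1a\sup_{|w|_X\le a}\Big|\sum_i\varepsilon_i\big[\sigma((K^0x_i)_o+\langle w,x_i\rangle)-\sigma((K^0x_i)_o)\big]\Big| .$$

The contraction principle [15, Theorem 4.12] states that

$$\mathbb E\,\Phi\Big(\tfrac12\sup_t\Big|\sum_i\varepsilon_i\varphi_i(t_i)\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_t\Big|\sum_i\varepsilon_it_i\Big|\Big)$$

for $t$ ranging over a bounded set, convex increasing $\Phi$, and 1-Lipschitz $\varphi_i$ vanishing at zero. Hence, for $\lambda>0$,

$$\mathbb E\,e^{\lambda Z_{o,a}}\le\mathbb E\exp\Big(2\lambda\max_{j:X_j\ne0}\frac{|\langle\varepsilon,X_j\rangle|}{\|X_j\|}\Big)\le2c\,e^{2\lambda^2}.$$

It follows that $\mathbb E\max_{o,a}Z_{o,a}\le\sqrt{8\log(2c^3)}$. Round each $a_o$ up to a level $\bar a_o$. Then $\sum_o|u_o|\bar a_o\le2a_*$, and so

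$$n\,\hat{\mathfrak R}_S(\mathcal H)\le2a_*\,\mathbb E\max_{o,a}Z_{o,a}\le16\sqrt{\beta\eta\log(2c^3)} .$$

For the lower bound, apply Lemma A.4 to the coordinate vector $u$ and any unit vector $e\perp u$, with

$$\lambda=\frac{\beta}{2\sqrt c},\qquad\alpha=\frac\beta4,\qquad\theta=\frac{\beta}{4c^{1/4}}.$$

It shows that $\mathcal H$ contains $x\mapsto(1-\alpha)\langle u,x\rangle+\theta\langle e,x\rangle$ for every such $e$. The Khintchine–Kahane inequality then gives

$$n\,\hat{\mathfrak R}_S(\mathcal H)\ge\theta\,\mathbb E\Big\|\sum_i\varepsilon_i(I-uu^\top)x_i\Big\|\gtrsim\theta\sqrt{1-\nu^2}\gtrsim\beta c^{-1/4}.\qquad∎$$
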